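# THE OPTIMAL LAST-ITERATE EXPONENT OF AN INEXACT PROJECTION METHOD FOR $p$-CYCLICALLY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the speed of the inexact projection method of Santos and Scheimberg for bounded, point-to-set, $p$-cyclically monotone operators, $p\ge3$, on compact convex sets. With suitable steps and tolerances and bounded directions, the dual gap of the $N$-th iterate is $O(N^{-(p-1)/(2p-1)})$, uniformly in the dimension. We construct examples showing that no parameter sequences fixed independently of $N$ improve this worst-case bound by more than a factor $\log^2N$.

**KEYWORDS.** variational inequalities, cyclic monotonicity, projection methods, last iterate, lower bounds.

## 1 Introduction

Given a nonempty compact convex set $C\subset\mathbb R^n$ and a point-to-set operator $T$ on $C$, the problem VIP$(T,C)$ asks for $x^*\in C$ and $u^*\in T(x^*)$ such that $\langle u^*,x-x^*\rangle\ge0$ for all $x\in C$. For monotone $T$, the usual measure of accuracy is the dual gap

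$$G(x)=\sup\{\langle g,x-z\rangle:\ z\in C,\ g\in T(z)\}.\tag{1}$$

Santos and Scheimberg proved that the iterates of their projection method PMVI converge without averaging when $T$ is pseudomonotone$_*$, under solvability, boundedness and closedness assumptions. See also Bello Cruz and Iusem (2010) for paramonotone operators. The theorem gives no rate, and its hypotheses allow no uniform one (Remark 2).

Rates are known for subdifferentials. With steps of order $k^{-1/2}$, the worst objective error of the last iterate has order $N^{-1/2}\log N$ (Shamir and Zhang, 2013; Harvey et al, 2024). Zamani and Glineur (2023) give exact bounds for constant steps, and Beretta et al (2026) remove the logarithm for constant steps in fixed dimension.

We consider $p$-cyclically monotone operators, which lie between monotone operators ($p=2$) and subdifferentials (all $p$); see Bartz et al (2007). The case $p=3$ is a quantitative form of the condition defining pseudomonotone$_*$ operators. We know of no earlier last-iterate rate for the projection method on these classes. We prove that the best dimension-free exponent attainable by PMVI, with parameters independent of $N$, is

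$$\nu=\frac{p-1}{2p-1}\qquad(p\ge3).$$

For example, $\nu=2/5$ when $p=3$. Thus cyclic monotonicity of any finite order loses a power of $N$ relative to the subgradient rate. Some power is already lost in dimension $4p+2$.

Section 2 contains the definitions and a planar operator on which the examples rest. Section 3 proves the upper bound, and Section 4 the lower bounds.

## 2 Preliminaries

**Definition 1** *An operator $T$ on $C$ is*

- *$p$-cyclically monotone if $\sum_{i=1}^p\langle u_i,x_{i+1}-x_i\rangle\le0$ whenever $x_i\in C$, $u_i\in T(x_i)$ and $x_{p+1}=x_1$;*
- *pseudomonotone$_*$ if, for $u\in T(x)$ and $v\in T(y)$, the inequality $\langle u,y-x\rangle\ge0$ implies $\langle v,y-x\rangle\ge0$, and $\langle u,y-x\rangle=\langle v,y-x\rangle=0$ implies $v\in T(x)$ and $u\in T(y)$.*

Throughout, $p\ge3$. Let $\mathcal P_p$ be the class of problems such that $\operatorname{diam}C\le1$ and $T$ is $p$-cyclically monotone on $C$, with closed graph and nonempty convex values in the unit ball. Other bounds are obtained by scaling. Note that $G\le1$ on $C$.

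Put $A=T+N_C$, where $N_C$ is the normal cone. Then $A$ is $p$-cyclically monotone. By repeating points in a cycle, it is also $3$-cyclically monotone and monotone.

**Lemma 1** *For every $\bar x\in\mathbb R^n$ and $\lambda>0$ there is $(y,v)\in\operatorname{gph}A$ with $y+\lambda v=\bar x$.*

**Proof:** Apply Kakutani's theorem to $(y,u)\mapsto\{P_C(\bar x-\lambda u)\}\times T(y)$ on the product of $C$ and the unit ball. □

The same argument with $P_C(y-u)$ shows that every problem in $\mathcal P_p$ has a solution.

**Remark 1** For $(x,u),(y,v),(z,g)\in\operatorname{gph}A$, the inequality for $3$-cycles reads

$$\langle g-v,x-z\rangle\le\langle u-v,x-y\rangle.\tag{2}$$

If the right side vanishes, choosing $z+g=x+v$ gives $v\in A(x)$. Hence $A$, which defines the same problem as $T$, is pseudomonotone$_*$, and (2) quantifies this property.

Let $\kappa=1/(p-1)\le1/2$, and define

$$Q(s,h)=-\Big(\frac hs\Big)^{\kappa}\Big(\frac1s,\frac1h\Big),\qquad s,h>0.\tag{3}$$

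**Proposition 1** *The operator $Q$ is strictly monotone and $p$-cyclically monotone.*

**Proof:** The symmetric part of its Jacobian is $(h/s)^\kappa\operatorname{diag}\big((1+\kappa)s^{-2},(1-\kappa)h^{-2}\big)$, which is positive definite.

Take a cycle $(s_i,h_i)$ of length $p$ and put $L_i=\kappa\log(h_i/s_i)$. We must show that

$$\frac1p\sum_i e^{L_i}\le\frac1p\sum_i \frac{e^{L_i}}2\Big(\frac{s_{i+1}}{s_i}+\frac{h_{i+1}}{h_i}\Big).\tag{4}$$

Let $\bar L$ be the mean of the $L_i$, let $W=\max L_i-\min L_i$, and let $B=(p-1)W/p$. The $i$-th term on the right equals

$$e^{L_i}\sqrt{\frac{s_{i+1}h_{i+1}}{s_ih_i}}\;\cosh\frac{(p-1)(L_{i+1}-L_i)}2 .$$

The square roots have product one, and $\sum_i|L_{i+1}-L_i|\ge2W$. By the arithmetic-geometric mean inequality and the convexity of $\log\cosh$, the right side of (4) is at least $e^{\bar L}\cosh B$.

The numbers $L_i-\bar L$ have mean zero and lie in $[-B,B]$. Bounding the exponential by its chord on this interval shows that the left side is at most $e^{\bar L}\cosh B$. □

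## 3 The projection method and its rate

### 3.1 Algorithm PMVI

The parameters are $\beta_k>0$, $\rho_k$ with $\inf\rho_k>0$, and tolerances $\epsilon_k,\xi_k\ge0$. Starting from $x^0\in C$, iteration $k$ is as follows.

**step 1:** Select any $u^k\in T(x^k)$.

**step 2:** Select $w^k$ with $\langle w^k+u^k,y-x^k\rangle\ge-\epsilon_k$ for all $y\in C$, and put $\alpha_k=\beta_k/\max\{\rho_k,\|w^k\|\}$.

**step 3:** Select $x^{k+1}\in C$ with $\langle x^{k+1}-x^k-\alpha_kw^k,y-x^{k+1}\rangle\ge-\xi_k$ for all $y\in C$.

Whatever the tolerances, one may take $w^k=-u^k$ and

$$x^{k+1}=P_C(x^k-\alpha_ku^k).\tag{5}$$

We write $t_k=\alpha_0+\dots+\alpha_{k-1}$.

**Remark 2** Let $C$ be the disc of radius $1/2$ about the origin, let $R$ be the rotation by $\pi/2$, and let $T=R+\eta I$. For $\eta>0$ this operator is strictly monotone, hence pseudomonotone$_*$. If $x^0$ is on the boundary and $N$ is fixed, then (5) gives $G(x^N)\to1/4$ as $\eta\to0$.

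### 3.2 Convergence analysis

Fix a problem in $\mathcal P_p$, a run of PMVI, and indices $0\le m<N$. Put

$$\tau=t_N-t_m,\qquad \delta=\max_{m\le k<N}\Big(\alpha_k\max\{1,\|w^k\|^2\}+2\epsilon_k+\frac{2\xi_k}{\alpha_k}\Big).$$

In particular, $\alpha_k\le\delta$ for $m\le k<N$. The first lemma is a version of Proposition 2 of Santos and Scheimberg.

**Lemma 2** *For $m\le k<N$ and $y\in C$,*

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2+2\alpha_k\langle u^k,y-x^k\rangle+\delta\alpha_k.$$

**Proof:** Let $d=x^{k+1}-x^k$. By step 3,

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-\|d\|^2+2\alpha_k\langle w^k,d\rangle+2\alpha_k\langle w^k,x^k-y\rangle+2\xi_k.$$

Now use $2\alpha_k\langle w^k,d\rangle-\|d\|^2\le\alpha_k^2\|w^k\|^2$ and step 2. □

The next lemma brings a point of the graph closer to the iterates, at a controlled cost. Its middle step is the Brøndsted–Rockafellar argument for enlargements; see Burachik and Svaiter (1999).

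**Lemma 3** *Let $m\le i<l\le N$, $d=t_l-t_i$, $(y,v)\in\operatorname{gph}A$ and $r>0$. There is $(y',v')\in\operatorname{gph}A$ such that*

$$\|x^l-y'\|^2\le r^2+\delta d,\qquad \|v'\|\le\|v\|+\frac1{2r}\Big(\frac{\|x^i-y\|^2}{d}+\delta\Big).$$

**Proof:** Starting from $(y^i,v^i)=(y,v)$, use Lemma 1 to define points of $\operatorname{gph}A$ by $y^{k+1}+\alpha_kv^{k+1}=y^k$. Monotonicity gives $\langle v^k-v^{k+1},v^{k+1}\rangle\ge0$, so $\|v^k\|$ is nonincreasing. It also gives

$$\Delta_k:=\langle u^k-v^{k+1},x^k-y^{k+1}\rangle\ge0.$$

Expanding the square, we have

$$\|x^k-y^{k+1}\|^2\le\|x^k-y^k\|^2+2\alpha_k\langle v^{k+1},x^k-y^{k+1}\rangle.$$

Hence, by Lemma 2,

$$\|x^{k+1}-y^{k+1}\|^2\le\|x^k-y^k\|^2-2\alpha_k\Delta_k+\delta\alpha_k.\tag{6}$$

Summing (6), we find $k\in[i,l)$ with $\Delta_k\le\Delta:=\frac12(\|x^i-y\|^2/d+\delta)$.

Let $\lambda=r^2/\Delta$ and choose $(z,g)\in\operatorname{gph}A$ with $z+\lambda g=x^k+\lambda v^{k+1}$. By (2), $\lambda\|g-v^{k+1}\|^2\le\Delta$. Therefore

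$$\|x^k-z\|\le r,\qquad\|g\|\le\|v\|+\Delta/r.$$

Restart the recursion at index $k$ from $(z,g)$, and let $(y',v')$ be its value at index $l$. Then $\|v'\|\le\|g\|$, and (6) gives the distance bound. □

**Proposition 2** *Suppose that $\tau\ge2$ and $\delta\le r\le1$. There is $(y,v)\in\operatorname{gph}A$ with*

$$\|x^N-y\|\le4r,\qquad\|v\|\le\frac{74}\tau+\frac{13\delta}r.$$

**Proof:** Put $J=\lfloor\log_2(1/r)\rfloor$ and $r_j=2^{-j}$, so that $r\le r_J<2r$. For $1\le j\le J$ let

$$d_j=\min\{2^{-j/2}\tau/5,\ r_j^2/\delta\}.$$

We have $\sum_j(d_j+\delta)\le\tau/2+\delta\log_2(1/\delta)\le\tau$. Going backwards from $N$, we can therefore choose $m\le i_0<\dots<i_J=N$ with

$$d_j\le t_{i_j}-t_{i_{j-1}}\le d_j+\delta.$$

Choose $(y_0,v_0)\in\operatorname{gph}A$ with $y_0+\tau v_0=x^{i_0}$. Then $\|x^{i_0}-y_0\|\le1$ and $\|v_0\|\le1/\tau$. Apply Lemma 3 successively on $[i_{j-1},i_j]$, with radius $r_j$. By induction, the resulting pairs satisfy

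$$\|x^{i_j}-y_j\|^2\le r_j^2+\delta(d_j+\delta)\le3r_j^2$$

and

$$\|v_j\|-\|v_{j-1}\|\le\frac{6r_j}{d_j}+\frac\delta{2r_j}\le\frac{30\cdot2^{-j/2}}\tau+\frac{13\delta}{2r_j}.$$

Summing over $j$ shows that $(y_J,v_J)$ has the required properties. □

**Theorem 1** *For every problem in $\mathcal P_p$, every run of PMVI and all $0\le m<N$,*

$$G(x^N)\le600\,p\,\big(\tau^{-1}+\delta^{1-1/p}\big).$$

**Proof:** Since $G\le1$, we may assume $\tau\ge2$ and $\delta\le1$. Put $r_i=\delta^{1-i/p}$ for $1\le i\le p$. For $i<p$, let $(y_i,v_i)$ be given by Proposition 2 with radius $r_i$.

Take $z\in C$ and $g\in T(z)$, and set $(y_p,v_p)=(z,g)$. Then $\|y_{i+1}-y_i\|\le8r_{i+1}$ for $i<p$. Cyclic monotonicity for these $p$ pairs gives

$$\langle g,x^N-z\rangle\le\|x^N-y_1\|+\sum_{i<p}\langle v_i,y_i-y_{i+1}\rangle\le4r_1+\sum_{i<p}8r_{i+1}\Big(\frac{74}\tau+\frac{13\delta}{r_i}\Big).$$

The result follows from $r_{i+1}\le1$ and $r_1=\delta r_{i+1}/r_i=\delta^{1-1/p}$. □

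**Corollary 1** *Let $0<q<1$, $\beta_k=(k+1)^{-q}$, $\rho_k=1$, $\epsilon_k\le\beta_k$ and $\xi_k\le\beta_k^2$. Suppose that $\|w^k\|\le W$, where $W\ge1$. Then, on $\mathcal P_p$,*

$$G(x^N)\le6000\,pW\big(N^{q-1}+N^{-q(1-1/p)}\big).$$

*In particular, $q=p/(2p-1)$ gives $G(x^N)=O(N^{-\nu})$.*

**Proof:** For $m=\lfloor N/2\rfloor$ we have $\tau\ge N^{1-q}/(2W)$ and $\delta\le10WN^{-q}$. □

Since $1/2<p/(2p-1)<1$, this choice satisfies all the summability conditions of Santos and Scheimberg.

## 4 Lower bounds

In this section $\{\alpha_k\}$ is a prescribed positive sequence, and we use the exact iteration (5).

### 4.1 The construction

On the diagonal $s=h$, the operator $Q$ agrees with the gradient of a logarithmic barrier. We drive the iterates up this barrier in $K$ stages, each powered by the oscillation of one auxiliary coordinate. A point off the diagonal, where $(h/s)^\kappa$ is large, then exhibits a large gap.

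**Proposition 3** *Let $K\ge2$ be an integer and $0<\mu\le2^{-7K}$. Put $a=2^{15}K\mu^{1-1/K}$ and $\bar\alpha=\mu^{1-2/p}$. Assume that*

$$\alpha_k\le\bar\alpha,\quad t_N-t_k\ge2a(N-k)\quad(m\le k<N),\qquad t_N-t_m\ge2^{16}/\bar\alpha.\tag{7}$$

*Then there are a polytope $C\subset\mathbb R^{2K+2}$ of diameter at most $4000$, an operator $T$ on $C$, and a run of (5) such that*

$$G(x^N)\ge\frac{\mu^{1-1/p}}{204\,K^{\kappa}}.$$

*The operator is $p$-cyclically monotone and pseudomonotone$_*$. It has closed graph and nonempty convex values, bounded in norm by $100\sqrt K$.*

**Proof:**

*(i) Parameters.* Put

$$\theta_*=\mu^{1-1/p},\qquad\theta_K=288K\theta_*,\qquad\theta_0=12\theta_K^\kappa,\qquad\lambda=(\theta_0/\theta_K)^{1/K}.$$

Then $\theta_*^{1+\kappa}=\mu$, $\bar\alpha\mu=\theta_*^2$, $\theta_K\le288K\mu^{2/3}\le1$ and $\theta_0\le12$. Moreover,

$$2^K\le(2K)^{-1/2}\mu^{-1/3}\le12\theta_K^{\kappa-1}\le\mu^{-1},$$

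so $2\le\lambda\le\mu^{-1/K}$. For $1\le j\le K$ define

$$\theta_j=\theta_0\lambda^{-j},\qquad f_j=\frac{36K\mu}{\theta_j},\qquad\ell_j=\frac{48\theta_{j-1}}{f_j},$$

and let $\ell_{K+1}=0$. Substitution gives

$$f_K=\frac\mu{8\theta_*},\qquad\sum_jf_j\le2f_K,\qquad96f_j\theta_{j-1}\le\frac a8,\tag{8}$$

$$\ell_{j+1}\le\frac{\ell_j}4,\qquad\ell_K\ge4\bar\alpha,\qquad\ell_1\le\frac{96\theta_K^{2\kappa}}{K\mu}<\frac{2^{15}}{\bar\alpha}.\tag{9}$$

*(ii) The problem.* Write $x=(\eta_1,\eta_2,y_1,\dots,y_K,\omega_1,\dots,\omega_K)$ and

$$s(x)=\theta_0+\eta_1+\sum_jy_j,\qquad h(x)=\theta_0+\eta_2+\sum_jy_j.$$

Consider the box

$$X=[0,2400]^2\times\prod_j[-96\theta_{j-1},0]\times[-2\bar\alpha,2\bar\alpha]^K,$$

whose diameter is less than $4000$. Let $C=\{x\in X:s(x)\ge\theta_*,\ h(x)\ge\theta_*\}$. Define the convex function

$$\psi(x)=\sum_j\Big(|\omega_j|+\max\{0,\ f_jy_j+|\omega_j|-a/8\}\Big)$$

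and the operator

$$T(x)=\mu\big(Q_1(s,h)+\theta_0^{-1}\big)\nabla s+\mu\big(Q_2(s,h)+\theta_0^{-1}\big)\nabla h+\partial\psi(x).$$

Affine pullbacks and sums preserve $p$-cyclic monotonicity, so $T$ has this property by Proposition 1. Its graph is closed and its values are nonempty and convex.

Suppose that $\langle u-u',x-x'\rangle=0$ with $u\in T(x)$ and $u'\in T(x')$. Strict monotonicity of $Q$ forces $(s,h)$ to agree at $x$ and $x'$. Subdifferentials are paramonotone (Iusem, 1998), so $u\in T(x')$ and $u'\in T(x)$. Thus $T$ is pseudomonotone$_*$.

On $C$ we have $\mu|Q_1|\le h^\kappa\le50$, $\mu|Q_2|\le\mu/\theta_*\le1$ and $\mu/\theta_0\le1$. Also, $\|\nabla s\|=\|\nabla h\|=\sqrt{K+1}$, and subgradients of $\psi$ have norm at most $3\sqrt K$. This gives the stated bound on $T$.

*(iii) The stages.* Put $\Theta_k=t_k-ak$. By (7),

$$\Theta_N-\Theta_k\ge(t_N-t_k)/2>0\qquad(m\le k<N).$$

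Let $n_j$ be the first $k\ge m$ with $\Theta_k\ge\Theta_N-\ell_j$. By (7) and (9), $n_1>m$ and $n_{K+1}=N$. Each increment of $\Theta$ is at most $\bar\alpha$. Hence, for $1\le j\le K$,

$$t_N-t_{n_j}\le2\ell_j,\qquad t_{n_{j+1}}-t_{n_j}\ge\ell_j-\ell_{j+1}-\bar\alpha\ge\ell_j/2.\tag{10}$$

Since $n_{j+1}$ is a first passage index, we also have

$$t_{n_{j+1}}-t_i\ge a(n_{j+1}-i)\qquad(m\le i\le n_{j+1}).\tag{11}$$

*(iv) The run.* Start at $x^0=0$. For $k<n_j$, select the zero subgradient of the $j$-th summand of $\psi$ and put $\chi_j^k=0$. This selection is valid because $\omega_j^k$ remains zero. For $k\ge n_j$, put $\chi^k_j=1$ if $f_jy_j^k+|\omega_j^k|>a/8$, and $\chi_j^k=0$ otherwise. Then select the subgradient

$$\big(f_j\chi_j^k,\ (1+\chi_j^k)\operatorname{sgn}\omega_j^k\big),\qquad\text{where }\operatorname{sgn}0=1.$$

In particular, $x^k=0$ for $k\le n_1$.

Write $s^k=s(x^k)$ and $\varphi(s)=\mu(1/s-1/\theta_0)$. We claim that, up to index $N$, we have $\eta_1^k=\eta_2^k=:\eta^k$ and $\theta_*\le s^k\le\theta_0$, and that (5) reads

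$$\begin{aligned}
\eta^{k+1}&=\eta^k+\alpha_k\varphi(s^k),\\
y_j^{k+1}&=\min\{0,\ y_j^k+\alpha_k(2\varphi(s^k)-f_j\chi_j^k)\},\\
\omega_j^{k+1}&=\omega_j^k-\alpha_k(1+\chi_j^k)\operatorname{sgn}\omega_j^k\qquad(k\ge n_j).
\end{aligned}\tag{12}$$

We argue by induction from $k=n_1$. The point (12) is $x^k-\alpha_ku^k$ with its $y$-coordinates truncated at zero. If it lies in $C$, it is the projection onto $X$, and therefore onto $C$. We check that it does.

We have $|\omega_j^{k+1}|\le\max\{|\omega_j^k|,2\alpha_k\}\le2\bar\alpha$. Since $\varphi(s^k)\ge0$, we have $y_j^{k+1}\ge y_j^k-\alpha_kf_j\chi_j^k$. Thus (10) gives $y_j^{k+1}\ge-2f_j\ell_j=-96\theta_{j-1}$. Next, for every $j$,

$$\alpha_k\big(\varphi(s^k)-2f_K\big)\le s^{k+1}-s^k\le\alpha_k\big(3K\varphi(s^k)-f_j\chi_j^k\big).\tag{13}$$

As $3K\alpha_k\varphi(s^k)\le(3K\theta_*/\theta_0)(\theta_0-s^k)$, we get $s^{k+1}\le\theta_0$. If $s^k\le2\theta_*$, then $\varphi(s^k)\ge2f_K$, so $s^{k+1}\ge s^k$. Otherwise $s^{k+1}\ge2\theta_*-2\bar\alpha f_K\ge\theta_*$. Finally,

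$$0\le\eta^{k+1}=s^{k+1}-\theta_0-\sum_jy_j^{k+1}\le192\theta_0\le2304.$$

This proves the claim.

*(v) Progress in each stage.* Let $k\ge n_j$. If $\chi_j^k=0$, then $|\omega_j^k|\le a/4$ by (8), and hence $|\omega_j^{k+1}|\ge|\omega_j^k|+\alpha_k-a/2$. If $\chi_j^k=1$, then $|\omega_j^{k+1}|\ge|\omega_j^k|-2\alpha_k$. In both cases,

$$3\alpha_k\chi_j^k\ge\alpha_k-a/2+|\omega_j^k|-|\omega_j^{k+1}|.\tag{14}$$

We show by induction that $s^{n_{j+1}}\le2\theta_j$, starting from $s^{n_1}=\theta_0$. Let $i\in[n_j,n_{j+1}]$ be the least index such that $s^k>\theta_j$ for all $i\le k<n_{j+1}$. Put $L=t_{n_{j+1}}-t_i$. By (11) and (14),

$$\sum_{i\le k<n_{j+1}}\alpha_k\chi_j^k\ge L/6-\bar\alpha.$$

For these indices, $3K\varphi(s^k)\le f_j/12$. Summing (13) and using $f_j\bar\alpha\le\theta_*/8$, we obtain

$$s^{n_{j+1}}\le s^i-f_jL/12+\theta_*/8.$$

If $i=n_j$, then (10) gives $f_jL/12\ge2\theta_{j-1}\ge s^i$. If $i>n_j$, then $s^{i-1}\le\theta_j$, and (13) gives $s^i\le\theta_j+3K\theta_*$. Since $\theta_j\ge288K\theta_*$, both cases yield $s^{n_{j+1}}\le2\theta_j$. In particular, $s^N\le2\theta_K$.

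*(vi) The gap.* Obtain $z$ from $x^N$ by increasing $\eta_2$ by one. Then $z\in C$, $s(z)=s^N$ and $1\le h(z)\le3$. For any $g\in T(z)$,

$$\langle g,x^N-z\rangle=\mu\Big(\frac{h(z)^{\kappa-1}}{(s^N)^{\kappa}}-\frac1{\theta_0}\Big)\ge\frac{\mu}{12\theta_K^\kappa}=\frac{\mu^{1-1/p}}{12(288K)^\kappa}.$$

Since $12\sqrt{288}<204$, the proposition follows. □

### 4.2 Arbitrary step sizes

Let $\Gamma_N(n)$ be the supremum of $G(x^N)$ over all runs of (5) on problems of $\mathcal P_p$ in $\mathbb R^n$ whose operator is pseudomonotone$_*$. It is nondecreasing in $n$. Below, $c$ denotes positive absolute constants.

One-dimensional examples handle steps that are too short or too long. Kornowski and Shamir use this device for the subgradient method.

**Lemma 4** *We have $\Gamma_N(1)\ge\min\{1/2,\,1/(4t_N)\}$ and $\Gamma_{k+1}(1)\ge\min\{1/2,\,\alpha_k\}$.*

**Proof:** For the first bound take $C=[0,1]$, $T\equiv\min\{1,1/(2t_N)\}$ and $x^0=1$. For the second take $C=[-1/2,1/2]$, $T=\partial|\cdot|$ and $x^0=0$, with $u^i=0$ for $i<k$ and $u^k=-1$. □

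For $K\ge2$ and $0<b\le2^{-7K}$, put $\mu=\big(2^{-11}K^{-3/2}b\big)^{K/(K-1)}$. Then

$$cK^{-3/2}b^{K/(K-1)}\le\mu\le b.\tag{15}$$

**Lemma 5** *Suppose that $t_N-t_k\ge b(N-k)$ for $m\le k<N$, and that*

$$\max_{m\le k<N}\alpha_k\le\mu^{1-2/p}/40,\qquad(t_N-t_m)\,\mu^{1-2/p}\ge2^{11}\sqrt K.\tag{16}$$

*Then $\Gamma_N(2K+2)\ge cK^{-2}b^{(1-1/p)K/(K-1)}$.*

**Proof:** The steps $40\alpha_k/\sqrt K$ satisfy (7), with $a=16b/\sqrt K$. Apply Proposition 3 to them, and then divide points by $4000$ and operator values by $100\sqrt K$. This gives a problem in $\mathcal P_p$ and a run with steps $\alpha_k$, whose gap is at least $cK^{-\kappa-1/2}\mu^{1-1/p}$. Now use (15) and $\kappa+\frac12+\frac32(1-\frac1p)\le2$. □

**Theorem 2** *For every positive sequence $\{\alpha_k\}$ there are infinitely many $m$ such that, for all integers $K$ with $p\le K\le(\log_2m)/14$,*

$$\max_{m\le N\le2m}\Gamma_N(2K+2)\ge cK^{-2}m^{-\nu K/(K-1)}.$$

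**Proof:** Let $m$ range over the powers of two. If $t_{2m}-t_m<2m^\nu$ for all large $m$, then $t_m\le7m^\nu$ for all large $m$. In this case Lemma 4 gives the result.

Otherwise, take an arbitrarily large $m$ with $t_{2m}-t_m\ge2m^\nu$, and put $b=m^{\nu-1}$. Then $b\le m^{-1/2}\le2^{-7K}$ and $b^{1-1/p}=m^{-\nu}$. Let $N$ maximize $t_k-bk$ over $m\le k\le2m$. It follows that

$$t_N-t_k\ge b(N-k)\quad(m\le k\le N),\qquad t_N-t_m\ge m^\nu.$$

By (15) and $K\ge p$,

$$(t_N-t_m)\,\mu^{1-2/p}K^{-1/2}\ge cK^{-2}b^{-1/(p(p-1))}.$$

The right side tends to infinity with $m$, uniformly in the allowed $K$. So the second condition in (16) holds for large $m$.

If the first condition also holds, we apply Lemma 5. If it fails at an index $k$, Lemma 4 gives $\Gamma_{k+1}(1)\ge\mu^{1-1/p}/40$, which suffices by (15). □

**Corollary 2** *Fix $p\ge3$ and any parameter sequences for PMVI. There is $c_0>0$ such that, for infinitely many $N$, some problem in $\mathcal P_p$ of dimension $O(\log N)$, with a pseudomonotone$_*$ operator, has a run with $w^k=-u^k$, exact projections, and*

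$$G(x^N)\ge c_0N^{-\nu}/\log^2N.$$

*For each fixed $K\ge p$, the same holds in $\mathbb R^{2K+2}$ with the bound $c_0K^{-2}N^{-\nu K/(K-1)}$.*

**Proof:** Let $\sigma=\min\{1,\inf\rho_k\}$. For a problem in $\mathcal P_p$, the exact form of PMVI applied to $\sigma T$ is iteration (5) for $T$ with the prescribed steps $\sigma\beta_k/\rho_k$. The gap is multiplied by $\sigma$. Apply Theorem 2 with $K$ fixed, or with $K=\lfloor(\log_2m)/14\rfloor$. In the latter case $m^{-\nu/(K-1)}\ge c$. □

For $K=2p$ we have $\nu K/(K-1)<1/2$, which proves the assertion about dimension $4p+2$ in the introduction.

For power steps, the lower bound holds at every large $N$ and matches both terms of Corollary 1, up to the factor $\log^2N$.

**Theorem 3** *Let $\alpha_k=(k+1)^{-q}$ with $0<q<1$. There is $c_q>0$ such that, for every sufficiently large $N$ and some $n=O(\log N)$,*

$$\Gamma_N(n)\ge c_q\big(N^{q-1}+N^{-q(1-1/p)}/\log^2N\big).$$

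**Proof:** The first term follows from Lemma 4. For the second, take $m=\lfloor N/2\rfloor$, $b=N^{-q}$ and $K=\lfloor(q\log_2N)/7\rfloor$. Then $b\le\alpha_k\le2b$ for $m\le k<N$, and $b^{1/(K-1)}\ge c$. By (15), the first condition in (16) holds for large $N$.

If the second condition holds, apply Lemma 5. Otherwise, since $t_N\le2(t_N-t_m)/(1-q)$, Lemma 4 gives

$$\Gamma_N(1)\ge c(1-q)\mu^{1-2/p}K^{-1/2}\ge c(1-q)K^{-2}b^{1-1/p}.\qquad\square$$

## 5 Final remarks

Corollaries 1 and 2 identify $(p-1)/(2p-1)$ as the optimal dimension-free exponent for the last iterate of PMVI on $\mathcal P_p$. Inexactness does not affect it: the upper bound allows both errors, while the examples use neither. For subdifferentials, Theorem 1 with $p$ of order $\log N$ gives the familiar rate $N^{-1/2}\log N$ for the dual gap.

The lower bounds concern the worst case, so the problem and the selections $u^k$ depend on $N$. They do not apply to averaged iterates or to arbitrary schedules designed for one value of $N$. We do not know whether the factor $\log^2N$ can be removed, or what the exact exponent is in a given fixed dimension.

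## References

Bartz, S., Bauschke, H. H., Borwein, J. M., Reich, S. and Wang, X. (2007), Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative, *Nonlinear Analysis*, 66, 1198-1223.

Bello Cruz, J. Y. and Iusem, A. N. (2010), Convergence of direct methods for paramonotone variational inequalities, *Computational Optimization and Applications*, 46, 247-263.

Beretta, G., Cesari, T., Colomboni, R. and Paudice, A. (2026), A minimax analysis of the last iterate of the subgradient method in finite dimension, arXiv:2607.15980.

Burachik, R. S. and Svaiter, B. F. (1999), ε-enlargements of maximal monotone operators in Banach spaces, *Set-Valued Analysis*, 7, 117-132.

Harvey, N. J. A., Liaw, C. and Randhawa, S. (2024), Tight analyses for subgradient descent I: Lower bounds, *Open Journal of Mathematical Optimization*, 5, article 4.

Iusem, A. N. (1998), On some properties of paramonotone operators, *Journal of Convex Analysis*, 5, 269-278.

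Kornowski, G. and Shamir, O., Gradient descent's last iterate is often (slightly) suboptimal, preprint.

Santos, P. S. M. and Scheimberg, S., An inexact projection method for solving variational inequalities.

Shamir, O. and Zhang, T. (2013), Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, *Proceedings of the 30th International Conference on Machine Learning*, 71-79.

Zamani, M. and Glineur, F. (2023), Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134.
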